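\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Rev}{\operatorname{Rev}}

\title{A Prior-Free Credible Auction\\ Can Protect Almost All Losers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A prior-free credible second-price auction must sometimes reveal how far a losing value lies below the price. We ask how often. Fix at least three bidders with values in $\{0,\ldots,K\}$, require a sale, and charge the price of a discrete English auction, which is within one unit of the second-highest value. We construct a deterministic, prior-free credible protocol that conceals all values below the second-highest unless the top two are within $O(\log K)$ of each other. Privacy then fails at a share $O((\log K)/K)$ of profiles, and a share of order $1/K$ is unavoidable. Prior-free credible protocols that only compare values with prices protect at most one third of these losers as $K$ grows. Both lower bounds also apply when the winner pays exactly the second-highest value; the construction does not cover that rule.
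\end{abstract}

How often must a seller who cannot commit to her rules learn more about losing bidders than the outcome requires? \citet{NO} prove that she must do so sometimes. If a second-price auction always hides the values below its price, the seller has an undetectable way to overcharge the winner that never costs her anything. We show that, for one discrete version of second pricing, it is enough to give up privacy when the two highest values nearly tie.

The setting is theirs. A seller questions $n\ge3$ bidders in private, and each answers truthfully about a value in $\{0,\ldots,K\}$. A protocol is \emph{prior-free credible} if every undetectable deviation that gains revenue at one profile loses revenue at another. A \emph{low loser} is a bidder whose value is below the second-highest. He is \emph{protected} if the seller cannot tell his value from any other in that range. Nakamura and Okamoto's count of the violations forced by credibility amounts to a share of order $K^{-2}$ of low losers. Their credible ascending auction exposes almost all of them. Table~\ref{tab:summary} shows where the least attainable share lies between these extremes.

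\begin{table}[t]
\centering
\begin{tabular}{lcc}
\hline
Questions allowed & Unavoidable & Attainable\\
\hline
Comparisons with prices & $2/3-O(1/K)$ & $2/3+O(1/K)$\\
Arbitrary & $\Omega(1/K)$ & $O((\log K)/K)$\\
\hline
\end{tabular}
\caption{The share of low losers exposed by a prior-free credible protocol}
\label{tab:summary}
\smallskip
\begin{minipage}{0.92\textwidth}\footnotesize
Protocols are deterministic, sale is mandatory, $n\ge3$ is fixed, and profiles have equal weight. Both columns apply to the English rule of Definition~\ref{def:rule}. The ``Unavoidable'' column also applies to the exact second-price rule.
\end{minipage}
\end{table}

Our construction implements the \emph{English rule}. This rule is efficient and incentive compatible, and its price differs from the second-highest value by less than one unit. Under mandatory sale, it has a prior-free credible implementation that protects every low loser unless the top two values are within $O(\log K)$ of each other (Theorem~\ref{thm:main}). With three bidders and $K=10^6$, a gap of 0.7 percent of the range suffices. The protocol needs no randomization, cryptography, or public announcement.

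For example, let the values be 900,000, 100,000, and 1,000. A coarse descending search reveals that bidder 1's value is near 900,000. It stops while his rivals could still have similar values. The seller then works downward from just below bidder 1's range, asking the rivals whether they have \emph{exactly} each value. Bidder 2 confirms 100,000. Bidder 3 has only said no, so his value is either at most the price or close to bidder 1's. The seller must quote the price to bidder 1 before she can find out which.

In the second case, bidders 1 and 3 meet in an ascending contest. At certain prices its questions come in an unusual order, and the list of those prices encodes the preceding history. A seller who has misquoted the price has committed the two bidders to different lists. She can then no longer compare their values without losing revenue somewhere. The contest is rarely held, but the possibility of it makes every such lie risky.

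The logarithm is the most that can be saved. For the English rule and for the exact second-price rule, every prior-free credible protocol has at least a constant times $K^{n-1}$ violations (Theorem~\ref{thm:lower}). This improves the order of the earlier bound by a factor of $K$. The form of the questions also matters. Under either rule, a prior-free credible protocol that only compares values with prices protects at most one third of low losers in the limit (Theorem~\ref{thm:interval}).

Prior-free credibility is due to \citet{AL} and contextual privacy to \citet{HH}. Haupt and Hitzig propose an ascending-join protocol that protects bidders by questioning them late, and \citet{CWZ} improve on it. Neither comparison of protocols imposes credibility. A protocol of their kind attains our one-third bound for the English rule. \citet[Section~S3]{NO} reconcile privacy with credibility through a common announcement, and \citet{FW} obtain credibility from cryptographic commitments. Making the schedule of messages depend on a label, so that an intermediary cannot translate one conversation into another, is an idea of \citet{DDN}. Here the label is the auction's history, and the penalty for a mismatch is lost revenue.

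\citet{AL} characterize ascending auctions as the credible, strategy-proof optimal auctions, under symmetric independent values and payments by winners only. Our protocol does not conflict with that result. We claim neither that it is credible under a given prior nor that truthful answers are dominant in its extensive form. The Appendix contains the proofs not given in the text.

\section{Payments, Privacy, and Credibility}\label{sec:model}

There is one object and there are $n\ge3$ bidders, with values $v_i\in V=\{0,\ldots,K\}$ and quasilinear utility. The winner $w(v)$ is the lowest-indexed bidder with the highest value. Let $\ell(v)$ be the highest value among the others. Losers pay nothing, and the winner pays $t(v)$. Constants in asymptotic statements may depend on $n$.

\subsection{Second Pricing on a Grid}

Call $t$ a \emph{near-second-price rule} if $|t(v)-\ell(v)|\le1$ and, as long as the winner is unchanged, $t$ is independent of his value and nondecreasing in the other values. The exact second-price rule $t=\ell$ is an example. So is the clinching price $R(v)$, the smallest value with which $w(v)$ would still win.

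Fix $\varepsilon\in(0,1/n]$ and call $b_i=v_i-\varepsilon(i-1)$ bidder $i$'s \emph{bid}. Bids relabel values so that different bidders never tie and the highest bid wins. For a real number $y$, let $[y]_i$ be the least element of $\mathbb Z-\varepsilon(i-1)$ that exceeds $y$.

\begin{definition}[English rule]\label{def:rule}
The winner $w=w(v)$ pays the least of his possible bids that beats all others:
\[
t(v)=\Bigl[\max_{j\ne w}b_j\Bigr]_w=R(v)-\varepsilon(w-1).
\]
\end{definition}

For $\varepsilon=1/n$, this is the price reached when successive multiples of $1/n$ are offered to the bidders in turn. For small $\varepsilon$, it is arbitrarily close to the clinching price. It is a near-second-price rule. Because $R-1<t\le R$, it is dominant-strategy incentive compatible and individually rational. It also ignores changes in values below $\ell(v)$, so it belongs to the class of rules for which \citet[Theorem~S1]{NO} rule out full protection when $K\ge3$.

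\subsection{Protocols and Deviations}

The following definitions are those of \citet{NO}. A \emph{protocol} $P$ is a finite deterministic tree of questions, each put privately to one bidder and answered as a specified function of his value. Its leaves give the outcome prescribed by the rule. A bidder sees his own questions, answers, and outcome, and nothing else. A question may report the history so far, which its recipient cannot verify. The seller sees the whole transcript $z^P(v)$.

\begin{definition}[Privacy violations]
Bidder $i$ is a \emph{low loser} at $v$ if $v_i<\ell(v)$. He is \emph{protected} at $v$ if $z^P(v_i',v_{-i})=z^P(v)$ for all $v_i'<\ell(v)$. The set $\Gamma_L(P)$ consists of the pairs $(i,v)$ such that $i$ is an unprotected low loser at $v$.
\end{definition}

A \emph{run} $D$ is any deterministic procedure by which the seller questions bidders and then sells to one of them, charging only him. Thus sale is mandatory throughout. The run is \emph{safe} if, at every profile, each bidder sees what he would see under $P$ at some profile with his own value. That profile is his \emph{explanation}.

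\begin{definition}[Prior-free credibility]
A protocol is \emph{prior-free credible} if every safe run whose revenue satisfies $\Rev(D,v)\ge t(v)$ for all $v$ has $\Rev(D,v)=t(v)$ for all $v$.
\end{definition}

\section{Near Ties Suffice to Discipline the Seller}\label{sec:main}

For $K\ge1$, put $e=\lceil n\log_2(4nK)\rceil$ and $c=8ne+6n$.

\begin{theorem}[Protecting almost all losers]\label{thm:main}
For every $n\ge3$, the English rule has a deterministic implementation $P$ that is prior-free credible under mandatory sale and protects every low loser whenever $v_{w(v)}-\ell(v)\ge(n+1)c$. In particular,
\[
|\Gamma_L(P)|\le n^3c\,(K+1)^{n-1}=O(K^{n-1}\log K).
\]
\end{theorem}

We first describe the protocol and verify its outcome and privacy. We then show why two strong bidders must be told the same history. Appendix~\ref{app:credible} derives credibility from that fact.

\subsection{The Protocol}\label{sec:protocol}

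Let $T=\lfloor(K+1)/c\rfloor-1$. For $1\le s\le T$, \emph{window} $s$ is the set of values from $sc$ to $\tau_s=(s+1)c-1$. Put $\beta_s=sc+2n$ and $\mu_s=sc+4n$. Bidder $k$'s \emph{sites} in this window are his bids at the values
\[
\mu_s+8e(k-1)+4u,\qquad u=1,\ldots,2e.
\]
Any two sites are more than 3 apart, and those of window $s$ lie in $(\mu_s+3,\tau_s-5]$.

The protocol keeps track of a \emph{holder} $H$, a \emph{price} $p$, and a \emph{standing bid} $y$, which is the holder's lowest bid consistent with his answers. The \emph{rotation} after $H$ is the order $H+1,\ldots,n,1,\ldots,H-1$. Along it, the numbers $[y]_k$ decrease and lie in $(y,y+1)$.

Every question reports the complete history. After Stage 1 there are two kinds of question. A bidder asked whether his bid equals a given number \emph{confirms} or \emph{denies}. A bidder asked whether it exceeds $y$ \emph{accepts} or \emph{refuses}. One who confirms or refuses \emph{leaves} and is not questioned again, although a confirmer may still win as holder. The remaining bidders are \emph{active}.

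\paragraph{Stage 1: search.} For $s=T,T-1,\ldots,1$, ask the bidder $i_s\equiv s\pmod n$ whether his value is at least $sc$. The first yes \emph{selects} window $s$. It makes $i_s$ the holder, with standing bid $y_s=sc-\varepsilon(i_s-1)$. If there is no yes, the search \emph{fails}; go to Stage 4 with $H=1$ and $y=p=0$.

\paragraph{Stage 2: descent.} Set $p$ equal to the least nonnegative element of $\mathbb Z-\varepsilon(H-1)$. Go downward through the other bidders' possible bids in $(p,y)$, asking the owner of each whether it is his bid. Stop at the first confirmation, say of $x$, and reset $p=[x]_H$. Whether or not anyone has confirmed, next ask $H$ whether his bid is $y$. If he confirms, go to Stage 4. Otherwise increase $y$ by 1 and go to Stage 3.

\paragraph{Stage 3: rounds.} The \emph{rivals} in a round are the bidders other than $H$ who are active at its start, listed in rotation. Rival $k$'s \emph{upper bid} is $[y]_k$ and his \emph{lower bid} is $[y]_k-1$.
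\begin{enumerate}[label=(\roman*)]
\item \emph{Pass.} Ask each rival in turn, in a single question, whether he has his upper bid, his lower bid, or neither. Once a lower bid is confirmed, set $p=y$ and ask later rivals only about their upper bids.
\item \emph{Call.} Interrupt the pass after any confirmation. Ask the active rivals who precede the confirmer, in order, whether their bids exceed $y$. The first to accept, $k$, begins a new round as holder, with price $[y]_k$ and standing bid $[y]_k+1$. If nobody accepts and a lower bid was confirmed, resume the pass. If nobody accepts and an upper bid was confirmed, go to Stage 4 with the confirmer as holder and his bid as both price and standing bid.
\item \emph{Closing question.} If the pass is completed with no active rival, $H$ wins at price $p$. If it is completed with an active rival, ask $H$ whether his bid is $y+1$. A confirmation increases $y$ by 1 and leaves $p$ unchanged. After either answer, go to Stage 4.
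\end{enumerate}

\paragraph{Stage 4: bidding.} Ask the next active bidder in the rotation after $H$ whether his bid exceeds $y$. After a denied closing question, use the reverse rotation until someone accepts. An acceptor $k$ becomes the holder, with price $[y]_k$ and with his lowest remaining bid as the standing bid. When nobody other than the holder is active, the holder wins at price $p$.

If window $s$ was selected, the \emph{checkpoint} is the point at which the standing bid first exceeds $\mu_s$. Each history reaching it with exactly two active bidders is assigned a \emph{code}, a set of $e$ sites of the lower-indexed active bidder $k$. Different histories have different codes. Whenever $k$ is later due to be asked and $q=[y]_k$ is in the code, a \emph{test} comes first. Ask $k$ whether his bid is $q$. If he confirms, he becomes the holder with price and standing bid $q$. If he denies, ask $H$ whether his bid is $y+1$, updating as for a closing question. Bidding then resumes.

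\medskip
There are enough codes. After the search, each answer either eliminates a possible bid or makes its author leave. A checkpoint history therefore has at most $n(K+1)$ such answers. It is determined by the positions and contents of its $n-2$ leaving answers, so each window has at most $(2n(K+1))^{n-2}\le2^e\le\binom{2e}{e}$ such histories.

Each new round follows a departure and raises the standing bid by less than 2. Hence every round has $y\le sc+2n-3$. The standing bid is below $\beta_s$ throughout Stage 3 and just after the first acceptance in Stage 4. We record one consequence.
\begin{enumerate}[label=(S)]
\item Let $x<x'$ be possible bids of one bidder in $[\beta_s,\tau_s]$. If a question separates them and bid $x$ can still win afterward, it is a test question of window $s$ about $x$ or $x'$.
\end{enumerate}
Indeed, search questions do not separate such bids, and a bidder who refuses loses. A descent question about $x$ or $x'$ reports a standing bid above $x$. All other equality questions outside the tests of window $s$ concern bids outside $[\beta_s,\tau_s]$. Note also that a test at site $q$ concerns only bids in $[q,q+1)$.

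\begin{proof}[Proof of Theorem~\ref{thm:main}: outcome and privacy]
The following facts hold throughout Stage 4 and at termination. The holder's bid is at least $y\ge p$. Some other bid exceeds $p-1$. No other bidder can have a bid in $[p,y]$, or above $y$ if he has left.

These facts are immediate from the updates, except when $k$ accepts after the holder has denied $y+1$. The new price is then $[y]_k$ and the new standing bid is $[y]_k+1$. Since $k$ is last in rotation among the active bidders, the other active bidders' bids between these numbers are $y+1$ and the bids $[y]_j$. All of them have been denied. At termination, therefore, the second-highest bid lies in $(p-1,p)$, and the outcome is correct.

Now suppose $v_w-\ell\ge(n+1)c$, where $w=w(v)$ and $\ell=\ell(v)$. Let $s$ be the largest integer congruent to $w$ with $s\le\min\{T,\lfloor v_w/c\rfloor\}$. Since $\lfloor v_w/c\rfloor\le T+1$, we have $sc>v_w-(n+1)c\ge\ell$. The search therefore selects window $s$. If $\ell\le1$, low losers are protected trivially. Otherwise the descent stops at the second-highest bid, without reaching any value below $\ell$. Every later question concerns bids of at least $y_s$. A low loser thus gives the same negative answers at every value below $\ell$.

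At most $n(n+1)c(K+1)^{n-1}$ profiles have a smaller gap, and each has at most $n-2$ low losers. This gives the bound on $|\Gamma_L(P)|$.
\end{proof}

\subsection{Two Strong Bidders Must Hear the Same History}\label{sec:agree}

Fix a safe run $D$ with $\Rev(D,v)\ge t(v)$ for all $v$. At any moment of its execution, a bidder's value or bid is \emph{open} if it is consistent with his actual answers, and \emph{excluded} otherwise. Every profile of open bids leads to that moment. The \emph{floor} is the largest of the bidders' lowest open bids, and its owner is the \emph{front-runner}.

A bidder's \emph{view} is the history reported in his last question, followed by his answer. By safety, his successive views lie on the path of his explanation. He has also received every question addressed to him in his view.

\begin{lemma}[The highest bid must win]\label{lem:efficient}
The run $D$ sells to $w(v)$ at every $v$. Consequently:
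\begin{enumerate}[label=\textup{(E)}]
\item If a bidder has an open bid $z$ at or above the floor, no question to him reports that someone else holds a standing bid above $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
In any explanation the winner pays at most his bid. Since $t(v)$ exceeds every losing bid, only $w(v)$ can supply the required revenue. If (E) failed, give the recipient bid $z$ and everyone else his lowest open bid. The recipient would have the highest bid but would lose in every explanation.
\end{proof}

\begin{lemma}[Agreement]\label{lem:agree}
Let $v_i=v_j=\tau_s$ for two bidders $i\ne j$, and let all other bids be below $\beta_s$. If $j$'s explanation at $v$ selects window $s$ or a higher one, then both explanations select window $s$ and generate the same history up to the checkpoint.
\end{lemma}

\begin{proof}
Say that $j$ \emph{skips} his bid $z$ if he receives a question while $z$ and some lower bid are open, and no continuation of the reported history lets bid $z$ win at price $z$. We claim that if he skips $z\in[\beta_s+1,\tau_s-3]$, then $i$ is tested about $x=[z-1]_i$.

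If $x$ were open at that question, consider the profile with $b_i=x$, $b_j=z$, and the other bids unchanged. The prescribed payment would be $z$, and $D$ would collect less. Thus an earlier question separated $x$ from $i$'s true bid. That question is also reached when $b_i=x$ and $j$ has his lower open bid. There $i$ must win, by Lemma~\ref{lem:efficient}. His true bid lies above all tested bids, so (S) proves the claim. In particular, $j$ skips no bid in $[\beta_s+1,\mu_s]$.

If $j$'s explanation selected a higher window, he would skip all these bids at his first question after the search. Such a question exists, because he cannot lose without leaving. His explanation therefore selects window $s$. At $v$ he either loses or pays more than $b_i$, so the explanation gives another bidder a bid above $\tau_s-2$. That bidder and $j$ both remain active until the bidding has passed every site.

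Suppose three or more bidders are active at the checkpoint. Between $\beta_s$ and the checkpoint, questions follow the rotation and each acceptance raises the standing bid by less than 1. Hence $j$ holds some standing bid $y\in[\beta_s,\beta_s+n)$. At least two others accept before his next question, and the second takes the standing bid above $y+1$. So $j$ skips $y+1$, which is impossible.

The explanation thus has a code, and $j$ takes part in a test at each of its sites $q$. If he is the holder, he skips $y+1$ at his test question, because after confirming he can win only at the current price. If he owns the site, he skips $q+1$ at the bidding question after the test, because that bid can then win only at price $q$. In either case, $i$ is tested about a bid in $(q-1,q+1)$. This requires a test at site $q$ itself.

It follows that $i$'s explanation selects window $s$ and that its code contains $j$'s code. Both codes have $e$ elements, so they are equal. The two histories are therefore equal.
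\end{proof}

\section{How Rare Can Violations Be?}\label{sec:lower}

For the exact second-price rule, \citet[Theorem~2]{NO} prove that prior-free credibility requires $|\Gamma_L(P)|\ge\binom n3K(K-1)^{n-3}$. The next result raises the exponent from $n-2$ to $n-1$. For the English rule, it matches Theorem~\ref{thm:main} up to a factor of order $\log K$.

\begin{theorem}[Unavoidable violations]\label{thm:lower}
Let $n\ge3$ and $K\ge8$. Every prior-free credible implementation $P$ of a near-second-price rule satisfies $|\Gamma_L(P)|\ge\lfloor K/2\rfloor^{n-1}$.
\end{theorem}

\begin{proof}
We use a version of the replacement argument of \citet{AL} and \citet[Lemma~2]{NO}. If one bidder $i$ wins at all profiles reaching a node, the payment is constant on those profiles. Otherwise, let $u$ maximize it among them. From that node the seller can question $i$ as at $(v_i,u_{-i})$, question the others as at $(u_i,v_{-i})$, and charge $t(u)$. This run is safe, never loses revenue, and sometimes gains.

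Put $L=\lfloor K/2\rfloor$, $I=\{0,\ldots,L\}$, and $J=\{0,\ldots,L-1\}$. The profiles in $I^n$ follow a common path to a node $h_0$ whose question is nonconstant on $I$. Choose two bidders $i,k$ other than its recipient. Label them so that, if $i$ has a value above $L$ consistent with $h_0$, then so does $k$. For each $x>L$ we find $L^{n-2}$ violations with $v_i=x$. This suffices, because $K-L\ge L$.

Suppose $x$ is consistent with $h_0$. Give $k$ a consistent value above $L$ and the remaining bidders any values in $I$. The recipient at $h_0$ is then an unprotected low loser.

Otherwise an earlier question separated $x$ from all of $I$. The profiles with $v_i=x$ and all other values in $J$ follow a common path through that question. It leads to a node $h$ at which some $j\ne i$ receives a question nonconstant on $J$. Since $L\ge4$, the payment varies across these profiles. Bidder $i$ must therefore lose at some profile reaching $h$. All his consistent values exceed $L$, so some opponent has a consistent value above $L$.

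If a bidder other than $i$ and $j$ has a value of at least $L$ consistent with $h$, give him that value and give the rest any values in $J$. Then $j$ is an unprotected low loser. If there is no such bidder, $j$ has a consistent value above $L$, and every third bidder has already had $L$ separated from $J$. Give $j$ that value and the rest any values in $J$. Each third bidder is then an unprotected low loser.
\end{proof}

\section{What Can Questions about Prices Protect?}\label{sec:interval}

The descent asks about a single value while leaving higher and lower values pooled. Familiar formats do not do this. Call a question an \emph{interval question} if the values giving each answer form an interval. Clock offers, posted prices, and requests for a rounded or exact value are examples.

\begin{theorem}[The one-third bound]\label{thm:interval}
Fix $n\ge3$. Every prior-free credible implementation $P$ of a near-second-price rule that uses only interval questions satisfies
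\[
|\Gamma_L(P)|\ge\tfrac23(n-2)K^n-O(K^{n-1}).
\]
For the English rule under mandatory sale, some such implementation attains this bound up to $O(K^{n-1})$.
\end{theorem}

There are $(n-2)K^n+O(K^{n-1})$ pairs of a low loser and a profile, so at most one third are protected in the limit. With interval questions, the seller learns that a bidder is too low to win at the very answer she would like to alter. To remove this opportunity, a protocol must, apart from near ties and boundary cases, question the two highest bidders before any low loser whom it protects. Among three bidders with independent uniform values, the lowest is questioned last one third of the time. Appendix~\ref{app:interval} gives the proof.

\section{Conclusion}

The privacy cost of prior-free credibility depends on the form of the questions. For the English rule with mandatory sale and a fixed number of bidders, interval questions must expose two thirds of low losers on fine grids. With arbitrary questions, the least attainable share is $K^{-1+o(1)}$.

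The construction has two limits. First, it deters a lie by creating a loss at profiles that may be rare, and a seller with a prior may find that risk acceptable. Second, Lemma~\ref{lem:efficient} uses the fact that selling to a loser strictly reduces revenue. This can fail under the exact second-price and clinching rules. We have not determined whether those rules admit a vanishing share of violations, or whether the logarithmic factor is needed for the English rule.

\appendix

\section{Proof of Credibility in Theorem~\ref{thm:main}}\label{app:credible}

Let $D$ be as in Section~\ref{sec:agree}. We show that $\Rev(D,v)=t(v)$ at every $v$. We say that the winner \emph{owes} $t(v)$, and we call the price in a reported history the \emph{stated price}.

\begin{lemma}[Sources of an overcharge]\label{lem:price}
At some moment of the execution at $v$, let $z$ be the lowest open bid of $w=w(v)$ that beats all other true bids. If $w$ pays more at $v$ than he would with bid $z$, then $z$ is later separated from $b_w$ by a search question, by the last question of Stage 2, or by a pass question whose upper bid is $z$.
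\end{lemma}

\begin{proof}
The two executions first differ at a question separating $z$ from $b_w$. By Lemma~\ref{lem:efficient}, bid $z$ still wins after it. So bid $z$ does not refuse, and the question reports no standing bid above $z$. Apart from the questions listed in the lemma, two possibilities remain.

First, $w$ may be the holder, asked about $y+1$. If $z=y$, then $b_w=y+1$, and both bids can win only at the stated price. If $z=y+1$, then the open bid $y$ does not beat the others. Bid $z$ owes $y+1$ but pays at most $y$, which is impossible.

Second, $z$ may be a site $q$ at which $w$ is tested. Bid $q$ then pays $q$. Since $q-1$ is open, the runner-up $j$ has a bid $x\in(q-1,q)$. At $v$, bidder $w$ denies $q$ and must be asked again in order to win. If that question reports the holder's denial, the stated price after acceptance is $q$. Any further question to $w$ would make his bid $q+1$ lose, so he pays $q$.

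If instead the question reports the holder's confirmation, $w$ wins with bid $q+1$ and loses with bid $q-1$. By Lemma~\ref{lem:efficient}, $j$'s bid $x+2$ must already be excluded while his bid $x$ can still win. No test concerns $x$ or $x+2$, so this contradicts (S).
\end{proof}

\begin{lemma}[The search is honest]\label{lem:search}
The run $D$ follows $P$ throughout Stage 1.
\end{lemma}

\begin{proof}
Suppose it has done so until question $s$ is due. The floor is 0, and all values up to $\tau_s$ are open for everyone. The winner is undetermined, so $D$ cannot stop. By (E), it cannot report that a window has been selected. Any question other than the prescribed one therefore goes to some $i\ne i_s$ and reports that $i_s$ said no. Give $i$ and $i_s$ value $\tau_s$, and everyone else value 0. The explanation of $i_s$ selects window $s$ or a higher one, whereas that of $i$ does not. This contradicts Lemma~\ref{lem:agree}.
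\end{proof}

Suppose the search selects window $s$. Call a bidder \emph{live} while value $\tau_s$ is open for him. Lemma~\ref{lem:agree} has the following consequence.
\begin{enumerate}[label=(A)]
\item Suppose the floor is below $\beta_s$ and some live bidder's view includes the selection. Up to the checkpoint, any history reported to a live bidder lies on a common path with each live bidder's view and shows no live bidder leaving.
\end{enumerate}
To see this, give value $\tau_s$ to the recipient and one other live bidder, and give the rest their lowest open bids. Apply Lemma~\ref{lem:agree} first with a bidder whose view includes the selection. The reported history must then include it too, so the lemma applies with every other live bidder. In the next two proofs, the live bidders are exactly those who have not left.

\begin{lemma}[The descent is honest]\label{lem:descent}
The run $D$ follows $P$ throughout Stage 2.
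\end{lemma}

\begin{proof}
The run cannot end before $H$ receives the last question of Stage 2. Until then, other bidders can receive only descent questions. A later history would either show $H$ leaving, contrary to (A), or have a standing bid of at least $y_s+1$, contrary to (E).

Consider the first question that departs from $P$. Consecutive descent questions go to different bidders, since $n\ge3$. Hence the author of the most recent denial, if there is one, is live. By (A), the departing question contains all denials made so far and shows no live bidder confirming. It must therefore report that some bidder $d$ denied a bid $x$ that is in fact open. Either $d$ has just confirmed $x$, or he was due to be asked about it.

Give $d$ bid $x$, give $H$ bid $y_s$, and give the rest value 0. Everyone except possibly $d$ stays live until $H$ is questioned. By (A), the history reported to $H$ contains the denial of $x$. Any confirmation in it must be by $d$, at a bid of at most $x-1$. Bidder $H$ confirms and pays less than the $[x]_H$ he owes, a contradiction.
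\end{proof}

Call a moment \emph{settled} if the search has just failed, or $H$ has just confirmed at the end of the honest Stage 2, or a bidder has just become the front-runner by accepting in Stage 4, and if in addition:
\begin{enumerate}[label=(\alph*)]
\item no bidder has an excluded bid between the floor and his highest open bid;
\item the price in the front-runner's view is at most what he owes at every open profile at which he wins.
\end{enumerate}
Conditions (a) and (b) hold automatically in the first two cases.

\begin{lemma}[The rounds yield no gain]\label{lem:rounds}
If $H$ denies at the end of Stage 2, the execution at $v$ either reaches a settled moment or ends with revenue $t(v)$.
\end{lemma}

\begin{proof}
Say that a round starts \emph{regularly} if the following hold. The holder's view is the start of the round, and its standing bid $y$ is the floor. The bidders active in that view are exactly the live ones, and each has answered all questions addressed to him in it. Those who have left have bids below $y$. The stated price $p$ is at most what the holder owes whenever he wins.

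The first round starts regularly by Lemma~\ref{lem:descent}. We argue from a regular start, by induction on the number of live bidders. In every round, $p\le y-1$, each rival's lower bid is open, and so are all his higher bids up to value $\tau_s$. Each rival's lowest open bid is below $y-1$.

Steps 1--3 concern the period before anyone accepts and before $H$ is questioned again. We show that the rivals, in rotation, always consist of the following blocks, any of which may be empty:
\begin{quote}
rivals who have left; live rivals who have answered the pass; at most one \emph{pending} confirmer, present only if the preceding block is nonempty; live rivals not yet questioned in this round.
\end{quote}
During this period the floor is below $y+1$.

\emph{Step 1: no question reports an acceptance since the start of the round, or an answer to the closing question.} Consider the first reported acceptance. Suppose it occurs in a call, or in Stage 4 after the confirmation of an upper bid. If the recipient is a rival $k$, the acceptor precedes him, so the standing bid exceeds $[y]_k+1$. If the recipient is $H$, it exceeds $y+1$. Either case violates (E).

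By (A), a reported answer to the closing question must be a denial. If a rival then accepts, $H$ is asked next and, by (A), is shown accepting. The standing bid $y+2$ violates (E). If no acceptance is reported, the recipient $k$ is asked whether his bid exceeds $y$. At the open profile with $b_H=y+1$, $b_k=[y]_k+1$, and all other bids lowest, he pays $[y]_k$ but owes $[y]_k+1$.

\emph{Step 2: pass questions and the closing question.} Suppose such a question has stated price $p'$. We claim that no rival preceding its recipient has an open bid $x\in(p',y+1)$. For the closing question, this refers to all rivals.

Otherwise give that rival bid $x$, give $H$ bid $y+1$, and give the rest their lowest open bids. Then $H$ wins and owes more than $p'$. If the question is the closing question, he pays $p'$. If it is a pass question to $k$, then $k$ and all later rivals are live and deny in the pass. Consider the first subsequent question to $H$ or to one of these rivals, other than their pass questions in this round. It exists because $k$ must leave in order to lose. By (A), its history completes the pass without a further confirmation. The floor is still below $y+1$, so the argument of Step 1 shows that it is the closing question. Again $H$ pays $p'$, and the claim follows.

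Thus a pass question can go only to the first unquestioned rival, and the closing question requires that no rival be unquestioned. Neither can follow an actual confirmation of an upper bid.

Nor can either be sent while the confirmer $d$ of a lower bid is pending. The history reported to $d$ had no confirmation in this round, since he was offered his lower bid. By (A), neither has the view of the live rival just before him. A history with a later confirmation, followed by a resumption of the pass, would show that live rival leaving. The stated price would therefore be $p$, which is below $d$'s bid. Pass questions consequently preserve the block pattern.

\emph{Step 3: other questions to rivals.} A call to $k$ reports a confirmation by a later rival and the departure of all earlier rivals. By (A), the confirmer is the pending one and $k$ is the first live rival. A refusal preserves the pattern. After an acceptance, the active bidders in $k$'s view are exactly the live ones, and all have answered their questions in it. Bidder $k$ owes at least $[y]_k$, because $b_H\ge y$. A new round thus starts regularly, with fewer live bidders.

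The only other possibility is a Stage 4 question to $k$ after a reported confirmation of an upper bid. Then $k$ is the first live rival and is unquestioned, so a refusal preserves the pattern. His open bid $[y]_k$ is below the reported standing bid. By (E), it is below the floor. If he accepts, he therefore owes at least the stated price $[y]_k+1$ whenever he wins, and the moment is settled.

Both kinds of question require a rival who has already left. Hence the first rival to leave does so by confirming, after which $H$ owes at least $y$ whenever he wins.

\emph{Step 4: the end of the round.} The run cannot stop while $H$ and a rival are both live. Suppose all rivals leave before $H$ is questioned. If a rival wins, he confirmed his upper bid, which is what he owes and the most he can pay. If $H$ wins, he owes $y$ or $y+1$, and both bids are open. Neither can be his upper bid in a later round. By Lemma~\ref{lem:price}, he pays no more than he owes.

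Otherwise $H$ is questioned while a rival is live. By (A) and Step 1, he receives the closing question. By Step 2, the live rivals form a final block of the rotation and have all answered the pass. The stated price is either $p$, or $y$ with some rival having left. In both cases it is at most what $H$ owes.

Suppose $H$ denies. The floor is $y$, and by (A) subsequent histories include his denial. They cannot report an acceptance before one occurs. If sent to $H$, such a report would violate (E) at bid $y$. If sent to a rival, it would violate (E) as in Step 1. The rivals are therefore asked in reverse rotation. If $k$ accepts, the stated price is $[y]_k$ and the moment is settled. If all refuse, $H$ pays the stated price.

Suppose $H$ confirms, so the floor is $y+1$. Let $r$ be the last rival. While $r$ is live, (A) forces every reported history to contain the whole pass, so every question belongs to Stage 4. Until someone accepts, $r$ cannot be asked while another rival is live. Indeed, after a reported confirmation by $H$, that rival would be shown accepting first, contrary to (E). After a reported denial, bid $[y]_r+1$ would pay $[y]_r$, less than it owes.

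If some rival $k$ is the first to accept, (E) implies that his lowest open bid becomes $[y]_k+1$. He owes at least this amount whenever he wins, so the moment is settled. If all refuse, $H$ again pays the stated price.
\end{proof}

\begin{lemma}[No gain after a settled moment]\label{lem:settled}
If the execution at $v$ reaches a settled moment, then $\Rev(D,v)=t(v)$.
\end{lemma}

\begin{proof}
Any later search question, or last question of Stage 2, belongs to a window below the one actually selected. It neither raises the floor nor separates two bids at or above the floor. After a failed search there are no such questions.

Call a question \emph{decisive} if its recipient is not the front-runner but one of his possible answers would make him so. We claim that every later decisive question belongs to Stage 4. Consider the first counterexample, addressed to $k$. Up to that time, every front-runner has had a view in Stage 4. After a failed search, this uses $i_1=1$.

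A decisive descent question violates (E). The counterexample therefore belongs to Stage 3 of some window $s$, and the floor is below $\beta_s$. The floor also exceeds $y_s$. Otherwise $k\ne i_s$, and his first Stage 3 question would violate (E) at bid $[y_s]_k$.

A floor in $(y_s,\beta_s)$ cannot come from either of the first two kinds of settled moment, or from a confirmation in a test. The front-runner $j$ thus set it by accepting in Stage 4. By (E), he has not been questioned since. Value $\tau_s$ is open for both $j$ and $k$.

By Lemma~\ref{lem:agree}, $k$'s question and $j$'s view lie on one path, on which $k$ answers as value $\tau_s$ would. The question comes first, in a round with some standing bid $y$. If it is a call, $k$ accepts, and all later standing bids are at least $[y]_k+1$. Otherwise it cannot raise $k$'s lowest open bid above $y+1$, while every later acceptance has a standing bid of at least $y+1$. Since the standing bid in $j$'s view is the floor, the question is not decisive. This proves the claim.

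Apply Lemma~\ref{lem:price} at the settled moment. A pass question to $w$ with upper bid $z$ would be decisive, so none is sent. Hence $w$ pays no more than he would with bid $z$, which is at most $z$. If $z=t(v)$, we are done. Otherwise $t(v)$ is an excluded bid, which by (a) lies below the floor. Then $w$ is the front-runner and $z$ is the floor. With that bid he can win only at the price in his view, which is at most $t(v)$ by (b).
\end{proof}

Lemmas~\ref{lem:search}--\ref{lem:settled} give $\Rev(D,v)=t(v)$ at every profile. This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:interval}}\label{app:interval}

\begin{proof}
With interval questions, each bidder's values consistent with a node form an interval. We first show the following.
\begin{enumerate}[label=($*$)]
\item Suppose that, at some node, all of $i$'s consistent values exceed $u$, and $u$ is consistent for some $k\ne i$. Then some bidder other than $i$ has no consistent value below $u-2$.
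\end{enumerate}
Consider the run that follows $P$, except that after this node it reacts to any answer revealing $v_k<u$. It then continues with the other bidders as at $(u,v_{-k})$. It finishes with $k$ using any opponents' values consistent with the history, against which he loses. This run is safe and earns $t(\max\{v_k,u\},v_{-k})\ge t(v)$ at profiles reaching the node. If ($*$) failed, revenue at the lowest consistent profile would rise from at most $u-2$ to at least $u-1$, contradicting credibility.

Say that a bidder \emph{enters} at his first question that is nonconstant on $V$. Take a profile with distinct values, all below $K$, at which $\ell=\ell(v)$ exceeds the third-highest value by more than 6. This omits $O(K^{n-1})$ profiles. Let $k$ be a protected low loser. He must enter, because value $K$ would change the outcome. Let $h$ be the node at which he does so.

All his values below $\ell$ give one answer at $h$, so another answer reveals a value of at least $\ell$. At the node following that answer, the true winner either has no consistent value below $\ell$, or has $\ell-1$ as a consistent value. In the latter case apply ($*$) with $k$ in the role of $i$ and $u=\ell-1$. Either way, some $j\ne k$ has no value below $\ell-3$ consistent with $h$.

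Now apply ($*$) at $h$, with $i=j$ and $u=\ell-4$. A second bidder has no consistent value below $\ell-6$. These two must be the two highest bidders, and both have entered before $k$.

Draw values independently and uniformly from $V$. List the bidders in order of entry, appending any who never enter in order of index. The identity of the next bidder depends only on the values of those already listed. The listed values are therefore again independent and uniform. Conditional on distinct values, their ranks are uniformly ordered, and each of the $n-2$ low ranks follows both top ranks with probability $1/3$. This proves the lower bound.

To attain it for the English rule, use the following version of the join protocols of \citet{HH} and \citet{CWZ}. Bidder 1 holds the standing bid 0. Bidders $2,\ldots,n$ challenge the holder one at a time. The two contestants are asked alternately, beginning with the challenger, whether their bids exceed the standing bid $y$. An acceptance by $k$ raises it to $[y]_k$, and a refusal eliminates him. The last survivor pays the standing bid, which equals $t(v)$.

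As in Lemma~\ref{lem:efficient}, a safe run that never loses revenue must sell to $w(v)$. If it charged him more than $t(v)$, he would have accepted an offer above $t(v)$. With bid $t(v)$ he would refuse and lose while still having the highest bid. The protocol is therefore prior-free credible.

A low loser who joins after both of the two highest bidders refuses his only question at every value below $\ell(v)$, so he is protected. Among profiles with distinct values, this accounts for one third of all low losers.
\end{proof}

\end{document}
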